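# Normalizing Learned Shaping Rewards to Guarantee Correct Query Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel reward shaping learns a token-level reward from a binary correctness signal and trains a language model on that reward. Its purpose is to obtain dense feedback without reward hacking, but existing guarantees for it concern stationary points. We show that whether it delivers correct queries depends on how the reward is normalized. We study reward models that are tables over contexts, where a context determines the position and the tokens that keep the query completable. With a log-ratio reward and a KL coefficient at most one, the sampled single-loop algorithm RESHAPE almost surely drives correctness to one on every prompt. This holds for every constant step size, with error $\Theta(\log K/K)$ averaged over $K$ iterations, even if an adversary adds bounded rewards throughout training. In contrast, every smooth reward head that can lower all token rewards together at a uniform rate fails on some task of the same kind. With high probability, it drives the correctness of a solvable prompt to zero, however small the step size. This class includes the linear head.

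## 1 Introduction

A language model that writes SQL or Cypher is usually graded by executing its query, which yields one bit per response. Hand-designed partial rewards supply more feedback, but the model can collect them while writing wrong queries. Liu et al. [1] therefore learn the reward. In their algorithm RESHAPE, a lower level trains the policy on a token-level log-ratio reward, and an upper level adjusts that reward to increase the correctness of the policy.

This design leaves two questions open. First, does the upper level actually produce correct queries? The learned reward is not policy invariant, and the theorem in [1] bounds only the norm of the hyper-gradient. That norm also vanishes when a prompt is never answered correctly. Second, why does the form of the reward matter? Replacing the log-ratio by a linear head costs about three to five points of accuracy in [1, Table 13], although the upper-level objective is unchanged.

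We answer both questions for reward models with finitely many contexts. A failed query penalizes all of its tokens, including the valid ones. An unnormalized reward accumulates these penalties, and can make the only route to a correct answer so costly that the policy stops trying it. A normalized reward cannot penalize every token of a context, and we prove that its misplaced penalties are negligible compared with its progress.

**Contribution statement.** We prove three results.

First, RESHAPE converges almost surely to perfect correctness, and we determine its rate up to a constant (Theorem 1). The result needs no separation of timescales and tolerates arbitrary bounded auxiliary rewards. To our knowledge, it is the first global optimality guarantee for a token-level reward learned by bilevel optimization.

Second, the same algorithm fails for a large class of unnormalized heads (Theorem 2). Adding one trainable bias per context to the log-ratio reward is enough to destroy the guarantee.

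Third, we show that the assumption on contexts cannot simply be dropped (Proposition 1). Without it, the log-ratio reward can itself be hacked.

## 2 Related works

**Reward shaping.** Potential-based shaping preserves optimal policies [2]. Optimization-based methods give up this invariance and ascend the true return in the reward parameters [3, 4, 5]. Gupta et al. [6] propose the upper level as a safeguard against misspecified auxiliary rewards, and support this with expressivity results and experiments. Theorem 1 proves that this safeguard works for RESHAPE, and Theorem 2 shows that the upper level alone does not provide it. Log-ratio process rewards come from [7, 8], where they are fitted to outcome labels.

**Bilevel optimization.** Hyper-gradient and penalty methods for regularized reinforcement learning have increasingly sharp rates of convergence to stationarity [9, 10, 11]. These results allow more general parameterizations than ours, but they do not identify the return of the limiting policy.

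**Policy gradient with sampled rewards.** Softmax REINFORCE converges almost surely at any constant step size in bandits [12] and in tabular finite-horizon MDPs [13]. We borrow conservation of the logit sum, conditional Borel–Cantelli arguments and backward induction from this line of work. Those theorems concern unbiased on-policy updates. Here the reward model is trained without importance weights on samples from a different policy, and such updates can have suboptimal limits in general [14].

He et al. [15] show that a log-linear policy can permanently lose solvable prompts whose features conflict, and give a sharp margin condition when each prompt has one correct answer. Theorem 2 shares their idea of a race between updates on easy prompts and successes on a hard one. Its cause is different: the prompts never disagree about a token, and the damage comes from offsets that a softmax policy would ignore.

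## 3 Preliminaries

### 3.1 Markov decision process

Prompts $x$ are drawn from a distribution $\mathcal D$ with finite support. A state $s$ is a prompt followed by $t(s)$ tokens from a finite vocabulary $\mathcal A$, where $|\mathcal A|\ge2$. Token $a$ leads to the state $sa$. Every response terminates within $T$ tokens and then receives a label $R\in\{0,1\}$. The reward $r_{\rm corr}$ equals $R$ on the last token and zero elsewhere. There is no discounting. The reference policy $\pi_{\rm ref}$ gives every token positive probability.

### 3.2 Valid tokens and first errors

A token $a$ is *valid* at $s$ if $sa$ is a correct response or a prefix of one. Let $G(s)$ be the set of valid tokens, and call $s$ *live* if $G(s)\ne\emptyset$. We assume that every prompt is live. A prompt may have any number of correct responses.

A response is correct exactly when all of its tokens are valid. A wrong response has a unique *first error*, namely an invalid token at a live state. The learner observes $R$ but not the location of this error.

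## 4 Problem formulation

### 4.1 Shaping reward parameterization

The reward model maps each nonterminal state to a context $c=\sigma(s)$ and stores a parameter vector $\theta_c$ for each context. A *head* $f$ converts this vector into token rewards. At iteration $k$, the shaping reward is

$$r_k(s,a)=f_a(\theta_{k,\sigma(s)})+r^{\rm aux}_k(s,a).\tag{1}$$

The auxiliary rewards are bounded in absolute value by a constant $\bar r$. They may depend on the whole state and on the history of training. We compare two kinds of heads.

**The log-softmax head** is $f_a(\theta_c)=\log q(a|c)$, where $q(\cdot|c)=\mathrm{softmax}(\theta_c)$. With $r_k^{\rm aux}=r_{\rm corr}-\log\pi_{\rm ref}$, equation (1) is the log-ratio reward of [1], and $q$ is its reward language model.

**A shiftable head** is twice differentiable with bounded first and second derivatives, and for some $c_0>0$ satisfies

$$\Big\|\sum_a\nu_a\nabla f_a(\vartheta)\Big\|\ge c_0\quad\text{for all }\vartheta\text{ and all probability vectors }\nu.\tag{2}$$

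By the minimax theorem, (2) says that some unit direction lowers every token reward at rate at least $c_0$. The linear head $f_a(\vartheta)=\vartheta_a$ is shiftable. So is any head with these derivative bounds that has a trainable scalar bias or a uniformly positive definite tangent kernel. The log-softmax head is not, because $\sum_aq(a|c)\nabla f_a=0$.

### 4.2 Bilevel optimization

Fix $\beta>0$ and write $\lambda=1/\beta$. For a reward $r$, let

$$V_r^\pi(s)=E^\pi\Big[\sum_{t\ge t(s)}\Big(r(S_t,A_t)-\beta\log\frac{\pi(A_t|S_t)}{\pi_{\rm ref}(A_t|S_t)}\Big)\,\Big|\,s\Big].$$

The lower level seeks the policy $\pi_r$ that maximizes $V_r^\pi$. The upper level chooses $\theta$ to maximize the probability that this policy answers correctly.

## 5 Algorithm

We analyze RESHAPE [1]. Start from any $\theta_0$, set $\pi_{-1}=\pi_{\rm ref}$, and repeat two updates for $k=0,1,\dots$

**Policy update.** Take one step of soft policy iteration:

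$$\pi_k(a|s)\propto\pi_{\rm ref}(a|s)\exp\big(\lambda r_k(s,a)+\lambda V_{r_k}^{\pi_{k-1}}(sa)\big).$$

**Reward update.** Draw $B\ge1$ independent prompts. For each, draw a group of $m\ge2$ independent responses from $\pi_k$. With $\bar R^n$ the mean label of group $n$, set

$$\theta_{k+1}=\theta_k+\frac{\alpha_k}{m\beta B}\sum_{n=1}^B\sum_{j=1}^m(R^{n,j}-\bar R^n)\sum_t\omega_t\nabla_\theta r_k(s_t^{n,j},a_t^{n,j}).\tag{3}$$

The gradient acts only on $f$. The step sizes are deterministic, positive and bounded, and $\Gamma_K=\sum_{k<K}\alpha_k\to\infty$. Only *mixed* groups, which contain both labels, contribute to (3).

**Remark on the weights.** Exchanging sums in [1, Lemma 1] gives (3) with $\omega_t=t+1$. The exact hyper-gradient is $\lambda E_x\mathrm{Cov}(R,\sum_t\nabla_\theta r)$, which corresponds to $\omega_t=1$. All of our results hold for both choices.

## 6 Theoretical analysis

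Let $J_k(x)$ be the probability that $\pi_k$ answers $x$ correctly, and let $J_k=E_{x\sim\mathcal D}J_k(x)$. The main difficulty is that (3) need not increase $J_k$, even in expectation. Its steps may be large, and the auxiliary reward distorts the samples by an amount that never vanishes.

**Assumption 1.** *The context $\sigma(s)$ determines $t(s)$ and $G(s)$.*

Every task satisfies Assumption 1 with $\sigma(s)=s$. Much coarser contexts are allowed, and may merge states that have different prompts, different correct continuations and different reference probabilities. Call a context *critical* if its valid set is neither empty nor all of $\mathcal A$. Let $N$ be the number of critical contexts, and let $\varphi_k(c)$ be the probability under $\mathcal D$ and $\pi_k$ of a first error at $c$. Then $1-J_k=\sum_c\varphi_k(c)$.

**Lemma 1** (bounded lower-level error)**.** *Set $r_{-1}=0$. If $\|r_k-r_{k-1}\|_\infty\le d$ for all $k\ge0$, then $\|\log\pi_k-\log\pi_{r_k}\|_\infty\le L$ for all $k$, where $L$ depends only on $d$, $T$ and $\beta$.*

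**Lemma 2** (effect of normalization)**.** *For the log-softmax head, there is a constant $\Lambda$ such that, for all $k,s,a$,*

$$\Lambda^{-1}q_k(a|\sigma(s))^\lambda\le\pi_k(a|s)\le\Lambda\,q_k(a|\sigma(s))^\lambda.\tag{4}$$

Lemma 2 says that anything learned about later contexts changes the probability of the current token by at most a constant factor.

**Theorem 1** (global convergence)**.** *Suppose Assumption 1 holds, the head is log-softmax and $0<\beta\le1$. For any bounded auxiliary rewards, the following hold almost surely.*

*(i) $J_k(x)\to1$ for every prompt $x$.*

*(ii) The cumulative error satisfies*

$$\limsup_{K\to\infty}\frac{\sum_{k<K}\alpha_k(1-J_k)}{\log\Gamma_K}\le\frac{m\beta^2N|\mathcal A|}{4}.$$

*If $N\ge1$, the lower limit of this ratio is positive.*

*(iii) At every live context, the largest learned reward of a valid token stays bounded below. If $\sum_k\alpha_k\varphi_k(c)=\infty$, the learned reward of every invalid token at $c$ tends to $-\infty$.*

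With a constant step size, the average error $\frac1K\sum_{k<K}(1-J_k)$ is therefore $\Theta(\log K/K)$. With $\alpha_k\propto(k+1)^{-1/2}$, it is $O(\log K/\sqrt K)$. This is the rate stated in [1] for the squared hyper-gradient, now obtained for the probability of a wrong query.

The constant in (ii) does not depend on $\pi_{\rm ref}$ or $\bar r$. Thus no bounded format, length or adversarial reward can change the limiting correctness or push the error above this asymptotic bound. Part (iii) shows that errors which keep recurring are located from outcome labels alone. The proof uses the policy update only through the conclusion of Lemma 1, so it also covers any lower-level optimizer whose log-probability errors stay bounded.

## 7 Counterexamples

**Theorem 2** (every shiftable head loses prompts)**.** *Let $f$ be shiftable, let all contexts start from a common parameter, and let $r_k^{\rm aux}=r_{\rm corr}$. Fix $\beta$, $m$, $B$ and $\delta\in(0,1)$. There are constants $\alpha_*,\kappa_*>0$ and a three-prompt task satisfying Assumption 1 with the following property. One prompt $x_*$ has adjustable frequency $\rho\in(0,1-\delta]$ and reference correctness $p\in(0,1)$. If*

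$$\rho\,\frac{p}{1-p}\le\kappa_*\qquad\text{and}\qquad\sup_k\alpha_k\le\alpha_*,$$

*then $J_k(x_*)\to0$ with probability at least $1-\delta$.*

Taking $\rho=1-\delta$ and $p$ small gives $\limsup_kJ_k\le\delta$. Taking $p$ near one and $\rho$ small shows that training can erase a rare prompt that the reference model had almost mastered. The task does not depend on the step sizes, so shrinking them does not help. For $\beta\le1$, the log-softmax head solves the same task almost surely.

**Proposition 1** (hacking without Assumption 1)**.** *Let $\beta<1$ and use the log-ratio reward. There is a task with one prompt and one context on which the correctness of the reward language model can be made arbitrarily close to one. Nevertheless, starting from $\theta_0=0$, we have $\sup_kJ_k<1$ with probability at least $1-C\sum_k\alpha_k^2$, where $C$ does not depend on the step sizes.*

In this task the reward model cannot tell that an error has already occurred. The policy then profits from making an error and collecting log-ratio reward on the tokens that follow.

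## 8 Conclusion

Optimizing a reward for downstream correctness does not by itself keep that reward aligned. Under Assumption 1, a normalized reward reaches perfect correctness and overcomes every bounded auxiliary reward, whereas every shiftable head can lose a solvable prompt permanently.

## A Proof

Let $\mathcal F_k$ contain everything determined before the samples of iteration $k$, including $\pi_k$, and write $E_k=E[\cdot|\mathcal F_k]$. The letter $C$ denotes deterministic constants that may change from line to line. Constants hidden in $O(\cdot)$ may be random, but are almost surely finite and independent of $k$.

### A.1 Preliminary theoretical results

The optimal value $V_r^*$ vanishes at terminal states and satisfies the soft Bellman equations [16]:

$$e^{\lambda V_r^*(s)}=\sum_a\pi_{\rm ref}(a|s)e^{\lambda(r(s,a)+V_r^*(sa))},\qquad\pi_r(a|s)=\pi_{\rm ref}(a|s)e^{\lambda(r(s,a)+V_r^*(sa)-V_r^*(s))}.\tag{5}$$

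By telescoping, $\pi_r$ weights a response $y$ in proportion to $\pi_{\rm ref}(y|x)e^{\lambda\sum_tr(s_t,a_t)}$, and

$$0\le V_r^*(s)-V_r^\pi(s)=\beta E^\pi\Big[\sum_{t\ge t(s)}\log\frac{\pi(A_t|S_t)}{\pi_r(A_t|S_t)}\,\Big|\,s\Big].\tag{6}$$

We also use three standard facts about sequences.

**Lemma 3.**

*(a) Let $0\le X_k\le C$ be $\mathcal F_{k+1}$-measurable. Almost surely, either $\sum_kX_k$ and $\sum_kE_kX_k$ both converge, or both diverge and the ratio of their partial sums tends to one.*

*(b) Let $Y_k,\xi_k\ge0$ be integrable and $\mathcal F_k$-measurable, with $E_kY_{k+1}\le Y_k+\xi_k$. Put $\Xi_k=1+\sum_{i<k}\xi_i$. Then $Y_k=O(\Xi_k^{1+\epsilon})$ for every $\epsilon>0$.*

*(c) If $y_k>0$, $|\log(y_{k+1}/y_k)|\le C\alpha_k$ and $\sum_k\alpha_ky_k<\infty$, then $y_k\to0$.*

*Proof.* Part (a) is the conditional Borel–Cantelli lemma and strong law [17]. For (b), we have $\xi_k\Xi_{k+1}^{-1-\epsilon}\le(\Xi_k^{-\epsilon}-\Xi_{k+1}^{-\epsilon})/\epsilon$. Hence $Y_k\Xi_k^{-1-\epsilon}+\Xi_k^{-\epsilon}/\epsilon$ is a nonnegative supermartingale, and so is almost surely bounded. For (c), let $k'$ be the first index with $\sum_{i=k}^{k'}\alpha_i\ge1$. Then $e^{-C}y_k\le\sum_{i=k}^{k'}\alpha_iy_i\to0$. □

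### A.2 Proof of Lemmas 1 and 2

Let $L_t$ be the supremum of $|\log\pi_k(a|s)-\log\pi_{r_k}(a|s)|$ over $k\ge-1$, all $a$, and all $s$ at position $t$. The term $k=-1$ is zero. Both $V_r^*(s)$ and $r(s,a)+V_r^*(sa)$ are $T$-Lipschitz in $r$, so (5) gives $\|\log\pi_{r_k}-\log\pi_{r_{k-1}}\|_\infty\le2\lambda Td$.

The policy update can be written as $\pi_k(a|s)\propto\pi_{r_k}(a|s)e^{-g(sa)}$, where $g=\lambda(V_{r_k}^*-V_{r_k}^{\pi_{k-1}})$. For $s$ at position $t$, (6) gives

$$0\le g(sa)\le\sum_{t<t'<T}(L_{t'}+2\lambda Td).$$

The right side therefore also bounds $L_t$. Backward induction from $L_{T-1}=0$ proves Lemma 1.

For the log-softmax head, let $\mu=\min_{s,a}\pi_{\rm ref}(a|s)$. Then

$$\mu|\mathcal A|^{-\lambda}\le\sum_a\pi_{\rm ref}(a|s)q_k(a|\sigma(s))^\lambda\le1.$$

Induction in (5) gives $\|V_{r_k}^*\|_\infty\le T(\bar r+\beta\log(1/\mu)+\log|\mathcal A|)$, so $\pi_{r_k}$ satisfies (4). The parameter steps are bounded and $f$ is Lipschitz. Lemma 1 thus applies and transfers (4) to $\pi_k$. □

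### A.3 Intermediate theoretical results

Assume the conditions of Theorem 1, so that $\lambda\ge1$. Fix a critical context $c$ with valid set $G$ and invalid set $I=\mathcal A\setminus G$. We omit $c$ from $\theta_k$ and $q_k$. A response visits $c$ at most once, and (3) reads

$$\theta_{k+1,a}-\theta_{k,a}=\alpha_k\sum_jw_j\big(\mathbf 1\{a_j=a\}-q_k(a)\big).\tag{7}$$

Here $j$ ranges over the responses in mixed groups that visit $c$, and $a_j$ is the token chosen there. The weights satisfy $w\le|w_j|\le W$, where $w=1/(m^2\beta B)$ and $W=T/(m\beta B)$. These responses are of three kinds.

- There are $S_k$ *successes*, with $w_j>0$ and $a_j\in G$.
- There are $F_k$ *faults*, with $w_j<0$ and $a_j\in I$. Of these, $F_{k,b}$ use the token $b$.
- There are $M_k$ *misattributions*, with $w_j<0$ and $a_j\in G$. Each is a fault at a later critical context.

Define the weighted fault count, the progress and the damage by

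$$n_k=\sum_{i<k}\alpha_iF_i,\qquad P_k=\sum_{i<k}\alpha_i\big(F_iq_i(G)+S_iq_i(I)\big),\qquad D_k=\sum_{i<k}\alpha_iM_iq_i(I).$$

**Lemma 4.** *Let $\kappa_0=4w/|\mathcal A|$. Almost surely, at every critical context, $\inf_kq_k(G)>0$ and $q_k(I)=O(e^{-\kappa n_k})$ for every $\kappa\in(0,\kappa_0)$.*

*Proof.* We use backward induction on position, so assume the lemma at all critical contexts later than $c$.

Let $u_k$ and $v_k$ be the averages of $\theta_k$ over $I$ and over $G$. Update (7) preserves the sum of all coordinates. Summing it over $I$ therefore gives

$$v_k-u_k\ge v_0-u_0+\Big(\frac1{|I|}+\frac1{|G|}\Big)(wP_k-WD_k).\tag{8}$$

Next we compare the frequencies of the events. A wrong response to $x$ lies in a mixed group with probability $h_k(x)=1-(1-J_k(x))^{m-1}$, regardless of its tokens. Let $x_s$ be the prompt of $s$, let $\pi_k(s|x_s)$ be the probability of reaching $s$, and put

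$$d_k=mB\sum_{\sigma(s)=c}\mathcal D(x_s)\,\pi_k(s|x_s)\,h_k(x_s).$$

By (4), $E_kF_{k,b}$ is within a factor $\Lambda$ of $d_kq_k(b)^\lambda$. In particular, $E_kF_k\ge d_kq_k(I)^\lambda/C$. Since $\lambda\ge1$,

$$E_kF_{k,b}\le C\,\frac{q_k(b)}{q_k(I)}\,E_kF_k.\tag{9}$$

For a later critical context $c'$, let $e_k$ be the mass that $q_k(\cdot|c')$ puts on invalid tokens. Let $M_k^{c'}$ count the misattributions at $c$ whose first error is at $c'$. Such a response chooses a valid token at $c$ and an invalid one at $c'$. So (4) gives $E_kM_k^{c'}\le\Lambda^2d_kq_k(G)e_k$, and hence

$$E_kM_k^{c'}\le C\,\frac{e_k}{q_k(I)^\lambda}\,q_k(G)\,E_kF_k.\tag{10}$$

**Claim 1.** *For every $\epsilon>0$, $D_k\le\epsilon P_k+O(1)$.*

It suffices to bound the contribution of each later context $c'$. If there is none, then $D_k=0$. Let $n_k'$ be the weighted fault count of $c'$, so that $\alpha_kM_k^{c'}\le n'_{k+1}-n'_k$. If $n_k'$ is bounded, the contribution is bounded. Otherwise the induction hypothesis gives $e_k=O(e^{-\kappa_0n'_k/2})\to0$, and we split the iterations into two sets.

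On iterations with $q_k(I)^\lambda\le\sqrt{e_k}$,

$$\alpha_kM_k^{c'}q_k(I)\le O(1)\,(n'_{k+1}-n'_k)\,e^{-\kappa_0n'_k/(4\lambda)}.$$

The increments of $n'_k$ are bounded, so these terms are summable by comparison with an integral.

On the remaining iterations, (10) gives

$$E_k\big[\alpha_kM_k^{c'}q_k(I)\big]\le C\sqrt{e_k}\,E_k[P_{k+1}-P_k].$$

The split is $\mathcal F_k$-measurable. Apply Lemma 3(a) to the terms from these iterations, and then to the increments of $P_k$. Since $e_k\to0$, the terms sum to at most $\epsilon P_k+O(1)$. This proves Claim 1.

Claim 1 and (8) separate the average logits. A single invalid logit could still stay high while the others fall, and the next claim excludes this.

**Claim 2.** *For every $\epsilon>0$, $\max_{b\in I}\theta_{k,b}-u_k\le\epsilon P_k+O(1)$.*

For $b\in I$, let $z_{k,b}=u_k-\theta_{k,b}$. By (7), response $j$ changes $z_{k,b}$ by

$$\alpha_kw_j\Big(\frac{\mathbf 1\{a_j\in I\}-q_k(I)}{|I|}-\mathbf 1\{a_j=b\}+q_k(b)\Big).$$

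Discarding the negative terms for each kind of response gives

$$z_{k+1,b}\le z_{k,b}+W\alpha_k\big(S_kq_k(b)+F_{k,b}+M_kq_k(I)\big).$$

Set $Y_k=e^{-WD_k}\sum_{b\in I}e^{z_{k,b}}$. The first factor absorbs the misattributions. Using $e^y\le1+Cy$ for bounded $y\ge0$,

$$Y_{k+1}\le Y_k+C\alpha_k\sum_{b\in I}e^{z_{k,b}}\big(S_kq_k(b)+F_{k,b}\big).$$

The product $\chi_k=e^{z_{k,b}}q_k(b)=e^{u_k}/\sum_ae^{\theta_{k,a}}$ does not depend on $b$. Jensen's inequality gives $\chi_k\le q_k(I)$ and $\chi_k\le e^{u_k-v_k}q_k(G)$. Therefore

$$\chi_k=\chi_kq_k(G)+\chi_kq_k(I)\le(1+e^{u_k-v_k})\,q_k(I)\,q_k(G).$$

Together with (9), this yields

$$E_kY_{k+1}\le Y_k+C(1+e^{u_k-v_k})\,E_k[P_{k+1}-P_k].$$

By (8) and Claim 1, $e^{u_k-v_k}=O(1)$. Lemma 3(a) and (b) now give $Y_k=O((1+P_k)^2)$. Hence

$$\max_bz_{k,b}\le WD_k+2\log(1+P_k)+O(1)\le\epsilon P_k+O(1).$$

Since $\sum_bz_{k,b}=0$, we have $-\min_bz_{k,b}\le|I|\max_bz_{k,b}$. Rescaling $\epsilon$ proves Claim 2.

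To finish, note that $1/|I|+1/|G|\ge4/|\mathcal A|$. Inequality (8) and the two claims give, for every $\kappa\in(0,\kappa_0)$,

$$\frac{q_k(I)}{q_k(G)}\le|I|\exp\Big(\max_{b\in I}\theta_{k,b}-v_k\Big)=O(e^{-\kappa P_k}).\tag{11}$$

Thus $\inf_kq_k(G)>0$. If $n_k$ is bounded, the second assertion is trivial. Otherwise $P_k\ge n_k\inf_iq_i(G)\to\infty$, so $q_k(G)\to1$ by (11). Then $P_k\ge(1-o(1))n_k$, and (11) completes the induction. □

### A.4 Proof of Theorem 1

**Parts (i) and (iii).** By Lemma 4 and (4), the probability of a valid token is bounded away from zero over all live states and iterations. Hence $\inf_{k,x}J_k(x)>0$. We also have $h_k(x)\ge J_k(x)$ and

$$mB\varphi_k(c)\min_xh_k(x)\le E_kF_k(c)\le mB\varphi_k(c).\tag{12}$$

By Lemma 3(a), $n_k(c)\to\infty$ exactly when $\sum_k\alpha_k\varphi_k(c)=\infty$. In that case Lemma 4 gives $q_k(I|c)\to0$, and so $\varphi_k(c)\to0$. Together with $\inf_kq_k(G|c)>0$, this also proves (iii).

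Suppose instead that $\sum_k\alpha_k\varphi_k(c)<\infty$. Write $\varphi_k(c)$ as a sum over prefixes that end with a first error at $c$. Define $y_k$ by replacing each token probability in this sum with the corresponding $q_k^\lambda$. By (4), $y_k$ is within a factor $\Lambda^T$ of $\varphi_k(c)$. By (7), $|\log(y_{k+1}/y_k)|\le C\alpha_k$. Lemma 3(c) again gives $\varphi_k(c)\to0$.

Summing over $c$ gives $J_k\to1$. This is (i), since each prompt has positive probability.

**Upper bound in (ii).** Fix a critical context and $\kappa\in(0,\kappa_0)$. Since $E_kF_k\le Cq_k(I)^\lambda$,

$$E_ke^{\lambda\kappa n_{k+1}}\le e^{\lambda\kappa n_k}+C\alpha_k\big(e^{\kappa n_k}q_k(I)\big)^\lambda.$$

The last term is $O(\alpha_k)$ by Lemma 4, so Lemma 3(b) gives $e^{\lambda\kappa n_K}=O(\Gamma_K^{1+\epsilon})$. Letting $\epsilon\downarrow0$ and $\kappa\uparrow\kappa_0$ along sequences, we obtain $\limsup_Kn_K/\log\Gamma_K\le\beta/\kappa_0$.

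By (i), $h_k(x)\to1$. So (12) and Lemma 3(a) give

$$mB\sum_{k<K}\alpha_k\varphi_k(c)\le(1+o(1))\,n_K(c)+O(1).$$

Summing over critical contexts yields the constant $N\beta/(mB\kappa_0)=m\beta^2N|\mathcal A|/4$.

**Lower bound in (ii).** Let $\mathcal E_K=\sum_{k<K}\alpha_k(1-J_k)$. Every mixed group contains a fault. For $k\le K$, (12) and Lemma 3(a) therefore give

$$\|\theta_k-\theta_0\|_\infty\le C\sum_cn_K(c)\le C\mathcal E_K+O(1).$$

If $N\ge1$, some response is wrong. By (4), its probability is at least $e^{-C\mathcal E_K-O(1)}$ at each of these iterations. Thus $\mathcal E_K\ge\Gamma_Ke^{-C\mathcal E_K-O(1)}$, and $\log\Gamma_K\le(C+1)\mathcal E_K+O(1)$. □

### A.5 Proof of Theorem 2

**The task.** Let $L_1$ bound $\|\nabla f_a\|$. Choose an integer $\ell$ with

$$\frac{\lambda c_0^2\ell}{8m}\ge3\lambda mL_1^2+2,\tag{13}$$

and set $T=2\ell+2$. There are two shared segments, with one context per position. Segment $U_1$ occupies positions $1,\dots,\ell$, and $U_2$ occupies positions $\ell+1,\dots,2\ell$. The tokens chosen in them have no effect on the label. All other contexts are private, with one for each prompt and position.

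Fix a token $0$. At a *gate*, token $0$ stops the response and any other token continues it. At a *test*, the response ends, and it is wrong exactly when the token is $0$.

- Prompt $x_1$ has a gate at position $0$, where stopping is correct. Continuing leads through $U_1$ to a test.
- Prompt $x_2$ has $\ell$ arbitrary tokens and then a gate, where stopping is correct. Continuing leads through $U_2$ to a test.
- Prompt $x_*$ has a gate at position $0$, where stopping is wrong. Continuing leads through $U_1$ and $U_2$ and ends correctly.

Every token is valid in $U_1$ and $U_2$, so Assumption 1 holds. Prompts $x_1$ and $x_2$ each have frequency $(1-\rho)/2\ge\delta/2$. The reference policy is uniform except at gates. It continues with probability $p$ for $x_*$, and with a probability $p_0$ chosen below for $x_1$ and $x_2$. These probabilities are spread evenly over the nonzero tokens.

By induction on $k$, $\pi_k(\cdot|s)$ depends only on the prompt and the position. In a shared context $c$, all tokens have the same continuation value. The token there consequently has law $\nu_c=\mathrm{softmax}(\lambda f(\theta_{k,c}))$, independently of the gate and test tokens.

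**Potentials.** Put $\eta_k=\alpha_k/(m\beta B)$, and take $\alpha_*$ small enough that $\eta_k\le1$. Let $\bar\omega=\max_{t<T}\omega_t$ and $\varkappa=\lambda m\bar\omega L_1^2$. One mixed group changes any $\lambda f_a(\theta_c)$ by at most $\varkappa\eta_k$.

For $i\in\{1,2,*\}$, let $g_{i,k}$ be the number of mixed groups for $x_i$ at iteration $k$, and let $n_{i,k}=\sum_{l<k}\eta_lg_{i,l}$. For $i=1,2$, define

$$Z_i=\prod_{c\in U_i}\frac1{|\mathcal A|}\sum_ae^{\lambda f_a(\theta_c)},\qquad H_i=e^{3\varkappa n_i},\qquad X_i=Z_iH_ie^{-\ell\varkappa n_*},$$

where the index $k$ is omitted when clear.

Under $\pi_{r_k}$, the odds of continuing against stopping for $x_i$ equal $Z_ip_0/(1-p_0)$ times three private factors. These come from the stopping token, the continuing tokens and the test. Each is within a factor $e^{\varkappa n_i}$ of its initial value. The same holds for the odds of a wrong answer against stopping. The odds of success for $x_*$ equal $Z_1Z_2\,p/(1-p)$ times two such factors. Lemma 1 transfers these estimates to $\pi_k$, so for $p_0\le1/2$,

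$$\pi_k(\text{continue}|x_i)\le Cp_0Z_iH_i,\qquad1-J_k(x_i)\ge\frac{p_0Z_i}{CH_i}\,\pi_k(\text{stop}|x_i),\tag{14}$$

$$J_k(x_*)\le C\,\frac p{1-p}\,Z_1Z_2\,e^{2\varkappa n_*}.\tag{15}$$

Here $C$ does not depend on $p_0$, $p$, $\rho$ or the step sizes.

Let $\tau$ be the first $k$ at which $n_{*,k}\ge1$ or $X_{i,k}\ge4X_{i,0}/\delta$ for some $i\in\{1,2\}$. Before $\tau$, we have $Z_iH_i\le4X_{i,0}e^{\ell\varkappa}/\delta$. Fix $p_0$ small enough that $\pi_k(\text{stop}|x_i)\ge1/2$ for $k<\tau$. From now on, $C$ may depend on $p_0$ and $\delta$. A group for $x_i$ is mixed with probability at least $J_k(x_i)(1-J_k(x_i))$, so (14) gives

$$X_iE_kg_{i,k}\ge Z_i^2/C\qquad(k<\tau).\tag{16}$$

**The shared rewards drift downward.** Fix $k<\tau$ and $i\in\{1,2\}$. Let $\Delta_i$ be the part of the parameter step contributed by the groups for $x_i$. Write $\bar\nabla_c=\sum_a\nu_c(a)\nabla f_a(\theta_c)$, so that $\nabla_{\theta_c}\log Z_i=\lambda\bar\nabla_c$ for $c\in U_i$. Given the sampled prompts and all gate and test tokens, the mean of $\langle\nabla\log Z_i,\Delta_i\rangle$ is

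$$\lambda\eta_k\Big(\sum_{c\in U_i}\omega_{t(c)}\|\bar\nabla_c\|^2\Big)\sum_{\text{groups for }x_i}\ \sum_{j\text{ continues}}(R^j-\bar R).$$

By (2), the factor in parentheses is at least $c_0^2\ell\bar\omega/4$ for either choice of weights. The innermost sum equals $-(1-\bar R)$ times the number of responses that stop. It is never positive, and it is at most $-1/m$ in a mixed group that contains a stop. Given the labels, each correct response is a stop with probability at least $1/2$. Using (13) and $\bar\omega\ge1$,

$$E_k\langle\nabla\log Z_i,\Delta_i\rangle\le-\eta_k\frac{\lambda c_0^2\ell\bar\omega}{8m}E_kg_{i,k}\le-(3\varkappa+2)\eta_kE_kg_{i,k}.$$

The only other groups that affect $U_i$ are those for $x_*$. They increase $\log Z_i$ by at most $\ell\varkappa\eta_kg_{*,k}$, which the last factor of $X_i$ cancels. The first two derivatives of $\log Z_i$ are bounded, $\|\Delta_i\|\le C\eta_kg_{i,k}$, and $g_{i,k}\le B$. Taylor's theorem therefore gives

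$$X_{i,k+1}\le X_{i,k}\big(1+\langle\nabla\log Z_i,\Delta_i\rangle+3\varkappa\eta_kg_{i,k}+C\eta_k^2g_{i,k}\big).$$

Choose $\alpha_*$ so that $C\eta_k\le1$ in this inequality. With (16),

$$E_kX_{i,k+1}\le X_{i,k}-\eta_kZ_{i,k}^2/C\qquad(k<\tau).\tag{17}$$

**The prompt is lost.** By (17), $X_{i,k\wedge\tau}$ is a nonnegative supermartingale. It reaches $4X_{i,0}/\delta$ with probability at most $\delta/4$. Summing (17) and using $2Z_1Z_2\le Z_1^2+Z_2^2$ gives

$$E\sum_{k<\tau}\eta_kZ_{1,k}Z_{2,k}\le C.\tag{18}$$

A mixed group needs a correct response, so $E_kg_{*,k}\le mB\rho J_k(x_*)$. By (15) and (18), $E\,n_{*,\tau}\le C\rho p/(1-p)$. Choose $\kappa_*$ so that this is at most $\delta/2$. Markov's inequality and a union bound give $\Pr(\tau<\infty)\le\delta$.

On $\{\tau=\infty\}$, the sum in (18) is almost surely finite. Lemma 3(c) gives $Z_{1,k}Z_{2,k}\to0$, and (15) gives $J_k(x_*)\to0$. □

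### A.6 Proof of Proposition 1

Let $\mathcal A=\{0,1\}$, let $\pi_{\rm ref}$ be uniform, and give all states the same context. If the first token is $1$, the response ends and is correct. Otherwise $\ell$ arbitrary tokens follow and the response is wrong. Put $\zeta_k=\theta_{k,1}-\theta_{k,0}$ and $\psi(z)=1/(1+e^{-z})$. The reward language model is correct with probability $\psi(\zeta_k)$, which can be arbitrarily close to one.

After the error, both tokens have the same continuation value, so $\pi_k$ emits $1$ with probability $\psi(\lambda\zeta_k)$. Conditioning on the labels in (3) gives

$$E_k[\zeta_{k+1}-\zeta_k]=2\lambda\alpha_kE_k[\bar R(1-\bar R)]\Big(1-\big(\psi(\lambda\zeta_k)-\psi(\zeta_k)\big)\sum_{t=1}^\ell\omega_t\Big).$$

Since $\lambda>1$, we can choose $\ell$ so that this drift is nonpositive for $\zeta_k\in[1,3]$.

The increments of $\zeta_k$ are at most $C\alpha_k$ in absolute value. We may assume that they are at most one, since otherwise the claimed bound is vacuous for a large enough constant. To reach $3$, the process must then rise by at least one during a stretch of nonpositive drift. Its martingale part must therefore reach absolute value $1/2$. By Doob's inequality, this has probability at most $C\sum_k\alpha_k^2$.

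Outside this event, $\zeta_k<3$ for all $k$. The odds of a wrong answer under $\pi_{r_k}$ are then

$$e^{-\lambda(\zeta_k+1)}\Big(2^{\lambda-1}\big(q_k(0)^\lambda+q_k(1)^\lambda\big)\Big)^\ell\ge e^{-4\lambda},$$

by convexity. Lemma 1 now bounds $1-J_k$ away from zero. □

## B Limitations

Theorem 1 is asymptotic. It does not bound the time before the logarithmic regime begins, and it does not show that shaping is faster than direct policy optimization. It requires exact binary labels, $\beta\le1$, and separate parameters for each context, so it does not cover a transformer with shared weights. Theorems 1 and 2 leave open the heads that are neither log-softmax nor shiftable. Finally, Theorem 2 is consistent with the ablation in [1], but we have not tested whether its mechanism causes that gap.
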